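# Non-intersecting Brownian bridges in the free-to-free geometry and the fluctuations of the two-matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ non-intersecting Brownian bridges whose endpoints are the eigenvalues of the Hermitian two-matrix model. The potentials are arbitrary confining polynomials of degree at least four, and the coupling is arbitrary. We first show that the solution of the complex Burgers equation, glued to two half-planes, forms one half of an algebraic curve. We then determine the large $N$ fluctuations of linear statistics of the two matrices around their exact means. If the bridges do not split into separate groups, the fluctuations are the sum of a Gaussian free field on this half curve and an independent term involving finitely many eigenvalue counts. If moreover there are no outliers, the counts follow a discrete Gaussian law. This gives the theta-function form predicted in the physics literature. No convexity, symmetry or smallness is assumed, and no condition is placed on how the densities vanish.

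## I. Introduction

A single Brownian bridge is a Gaussian process fixed by its two endpoints. When $N$ bridges are forbidden to meet, their weight becomes a determinant [1], proportional to the Harish-Chandra–Itzykson–Zuber (HCIZ) integral [2]. For large $N$ they form a fluid that obeys the complex Burgers equation, with conditions at both ends of the time interval [3–5]. Grela, Majumdar and Schehr [6] solved this problem for equally spaced endpoints by following an averaged characteristic polynomial. They asked which other geometries can be solved, with the asymptotics of the HCIZ integral in view.

Here we release both ends and weight them by potentials $V$ and $W$. This free-to-free geometry is the two-matrix model, the problem for which Itzykson and Zuber introduced their integral. Guionnet [5] proved that its spectral measures converge. How do they fluctuate?

The expected answer is a Gaussian field attached to an algebraic curve [7, 8], corrected by a theta function when the curve has positive genus [9]. For one matrix, this was proved by Johansson [10], Shcherbina [11], and Borot and Guionnet [12]. For several matrices, expansions are known near the Gaussian point [13, 14]. A Riemann–Hilbert analysis exists when $W$ is an even quartic and $V$ is even [15]. We know of no proof for general potentials, even when both spectra fill a single interval.

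The obstacle is that the loop equations leave finitely many unknowns, located on sheets of the curve that neither matrix sees. We show that the bridges sweep out exactly these sheets. The unknowns can then be read off at intermediate times, and the spurious ones excluded. The resulting picture resembles that of random tilings [16, 17]. The idea of doubling the fluid region into a Riemann surface appears in [16] and, for bridges with fixed regular endpoints, in [18].

Section II states the results. Section III bounds the response of the bridges to a perturbation. Section IV solves the Burgers equation, and Section V derives the fluctuations. Section VI concludes. Two appendices prove the main analytic estimate, starting from averaged characteristic polynomials as in [6].

## II. The bridges with free endpoints

### A. The model

Let $V,W$ be real polynomials of even degree at least four, with positive leading coefficients. The $N\times N$ Hermitian matrices $A,B$ have weight
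$$\exp\big[-N\,\mathrm{Tr}\,(V(A)+W(B)-AB)\big].$$
Any nonzero coupling can be absorbed by rescaling $B$. The ordered eigenvalues have density proportional to
$$\Delta(a)\Delta(b)\det[e^{Na_ib_j}]\prod_i e^{-NV(a_i)-NW(b_i)},\tag{1}$$
where $\Delta$ is the Vandermonde determinant. Given $a,b$, let $\lambda_1(t)<\dots<\lambda_N(t)$ be non-intersecting bridges from $a$ at $t=0$ to $b$ at $t=1$, with diffusion constant $1/(2N)$. Their height is $h(\lambda,t)=\#\{i:\lambda_i(t)>\lambda\}$.

We use four known facts.

**(K1)** The empirical measures of $a$ and $b$ converge to deterministic, compactly supported measures $\mu,\nu$ [5, Theorem 1.1].

**(K2)** For bounded deterministic endpoints with converging empirical measures, the empirical measure at time $t\in(0,1)$ converges in probability to $\rho(\lambda,t)d\lambda$, which depends only on the two limits. The density is continuous and has bounded support. Its Hilbert transform $\mathcal H\rho(\lambda)=\mathrm{p.v.}\int\rho(s)\,ds/(\lambda-s)$ is bounded at each time. There is a velocity $u$, bounded on compact time intervals, with $\partial_t\rho+\partial_\lambda(u\rho)=0$ weakly. On $\Omega=\{\rho>0,\ 0<t<1\}$ the function $\xi_*=u+i\pi\rho$ is smooth and
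$$\partial_t\xi_*+\xi_*\partial_\lambda\xi_*=0.\tag{2}$$
See [5, Theorem 2.1 and Corollary 2.7] and [19, Section 10]. From now on $\rho$ is the solution for $\mu,\nu$. By the Markov property, its restriction to a shorter time interval is the solution for the corresponding marginals.

**(K3)** Given $a,b$, the bridges are the eigenvalues of $(1-t)A+tB+\mathcal B_t$. Here $A,B$ lie on their unitary orbits with weight $e^{N\mathrm{Tr}AB}$, and $\mathcal B$ is an independent Hermitian Brownian bridge [20, Section 2.1]. In particular, for a polynomial $q$, the mean of $\sum_i q(\lambda_i(t))$ is a polynomial in $t$ of degree at most $\deg q$.

**(K4)** Weighting the paths by an increasing functional makes them stochastically larger. This holds for fixed or free endpoints, with any one-body weights. Moving a fixed endpoint to the right has the same effect. For fixed endpoints, $\lambda(t)$ is a log-concave perturbation of a Gaussian vector of variance $t(1-t)/N$, so its empirical measure concentrates at speed $N^2$.

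Both parts of (K4) follow by discretising time. The Gaussian steps, the Vandermonde factors and the ordering constraint satisfy the FKG lattice condition [21]. The constraint is also convex, so [22] applies.

### B. Main results

Let $G_\mu(z)=\int\mu(ds)/(z-s)$, and define $G_\nu$ likewise. A *gap* is a bounded component of the complement of $\operatorname{supp}\mu$ or of $\operatorname{supp}\nu$. Let $\mathsf g$ be the total number of gaps. We write $\rho(\cdot,0)$ and $\rho(\cdot,1)$ for the densities of $\mu$ and $\nu$. Two conditions will be used.

- **No splitting (NS).** No gap of $\mu$ is joined to a gap of $\nu$ by a path on which $\rho=0$. This is automatic if one support is an interval, or if no two gaps have the same mass to their right.
- **No outliers (NO).** For any neighbourhoods of the two supports, all $a_i$ and all $b_i$ lie in them with probability tending to one.

**Theorem 1.** *For all $V,W$, the measures $\mu,\nu$ have continuous densities supported on finitely many intervals. The three maps*
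$$\begin{aligned}z&\mapsto(z,\ V'(z)-G_\mu(z)),&&\operatorname{Im}z>0,\\ \Phi:(\lambda,t)&\mapsto(\lambda-t\xi_*,\ \lambda+(1-t)\xi_*),&&(\lambda,t)\in\Omega,\\ z&\mapsto(W'(z)-G_\nu(z),\ z),&&\operatorname{Im}z<0,\end{aligned}\tag{3}$$
*take values in one irreducible real algebraic curve. The real points of its normalisation $\mathcal C$ cut it into two halves. The three images are disjoint. Glued along $\{\rho(\cdot,0)>0\}$ and $\{\rho(\cdot,1)>0\}$, they fill one half $\Sigma$ up to finitely many points. The surface $\Sigma$ is planar.*

*Under (NS), $\mathcal C$ has genus $\mathsf g$. The boundary of $\Sigma$ then consists of one outer circle and one circle $O_j$ through each gap.*

Consider linear statistics
$$F=\sum_i f(a_i)+\sum_i g(b_i),\qquad \hat F=F-\langle F\rangle,$$
where $f,g$ are $C^1$ with bounded derivatives. The first and third maps in (3) place two copies of the real line in the closure of $\Sigma$. Let $dF$ be the measure $f'(s)ds$ on the first copy plus $g'(s)ds$ on the second. With $\mathcal G$ the Dirichlet Green function of $-\nabla^2$ on $\Sigma$, set
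$$Q(F,F')=\frac1\pi\iint\mathcal G(p,p')\,dF(p)\,dF'(p').$$
Under (NS), let $w_j$ be the harmonic function on $\Sigma$ equal to $1$ on $O_j$ and $0$ on the other circles. Put
$$\ell_j(F)=\int w_j\,dF,\qquad M_{jk}=\pi\int_\Sigma\nabla w_j\cdot\nabla w_k .$$

**Theorem 2.**

*(i) For all $V,W$ and $F$, $\sup_N\langle e^{\hat F}\rangle<\infty$.*

*(ii) Assume (NS). There is a linear map $F\mapsto F^\circ$ into a fixed finite-dimensional space of statistics whose test functions are constant on each interval of the supports, with the following property. After centring, $F-F^\circ$ converges to a Gaussian of variance $Q(F,F)$ and is asymptotically independent of $F^\circ$.*

*(iii) Assume (NS) and (NO). There are vectors $c_N\in\mathbb R^{\mathsf g}$ such that, for every $F$,*
$$\langle e^{\hat F}\rangle=e^{Q(F,F)/2}\;\mathbb E\,e^{\ell(F)\cdot(n-\mathbb En)}+o(1),\tag{4}$$
*where $n\in\mathbb Z^{\mathsf g}$ has probability proportional to $\exp[-\tfrac12(n-c_N)\cdot M(n-c_N)]$.*

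The variable $n_j$ represents the number of eigenvalues to the right of gap $j$. When both supports are intervals, (NS) holds and (4) is a central limit theorem. Its variance is made explicit in Eq. (15).

## III. Response of the height to a perturbation

Write $\langle\cdot\rangle_F$ for the average with the extra weight $e^F$.

We first confine the endpoints. The density (1) equals $\Delta(a)^2\Delta(b)^2I(a,b)$ times one-body weights, where the HCIZ integral satisfies $|\partial_{a_i}\log I|\le N\max_j|b_j|$. Suppose the largest modulus among all endpoints is $|a_i|=r\ge1$. Replace $a_i$ by $s\in[0,1]$ and integrate over $s$. Jensen's inequality gives $\int_0^1\prod_{k\ne i}(s-a_k)^2ds\ge e^{-CN}$. Hence the original density is at most $e^{-N(V(a_i)-Cr^2)}$ times the integrated one.

Integrating over the other variables, we find $K$ such that some endpoint exceeds $r\ge K$ in modulus with probability at most $e^{-cNr^4}$. The same holds under each weight $e^F$ for large $N$. We may therefore restrict the endpoints to $[-K,K]$ whenever convenient.

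**Lemma 3.** *Take (1) on $[-K,K]$, with arbitrary one-body weights, and let $|f'|,|g'|\le L$. Then*
$$|\langle h(\lambda,t)\rangle_F-\langle h(\lambda,t)\rangle|\le4KL+2,\qquad \log\langle e^{\hat F}\rangle\le CL(1+L).$$
*The two laws of $(a,b)$ can be coupled so that their $\ell^1$ distance has second moment bounded in $N$.*

*Proof.* We use monotone comparisons of the kind found in [23]. Let $P$ be the law of the paths, and let $P'$ be $P$ weighted by $\prod_i(K+a_i)$. Let $P''$ be the analogue of $P'$ with $N-1$ paths.

Under $P'$, given the top path, the others have law $P''$ times a decreasing weight. Under $P$, given the bottom path, they have law $P''$ times an increasing weight, because $(s-a_1)_+/(K+s)$ increases in $s$. By (K4), passing from $P$ to $P'$ raises the mean height by at most one.

Iterate with $m=\lceil2KL\rceil$ such factors at each end, and call the result $P^{(m)}$. It dominates both $P$ and the law weighted by $e^F$. This gives the upper bound on the height. Exchanging the two laws gives the lower bound. Integrating $\langle F\rangle_{sF}-\langle F\rangle$ over $s\in[0,1]$ gives the exponential moment.

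Finally, couple both laws monotonically to $P^{(m)}$. The $\ell^1$ distance is bounded by differences of $\sum_i(a_i+b_i)$. By the first part, these have bounded means and variances. ∎

This proves Theorem 2(i). The next estimate is proved in the appendices.

**Proposition 4.** *Let deterministic, strictly ordered endpoints in $[-K,K]$ have empirical measures tending to $\mu,\nu$. Let $\mathsf n(\lambda,t)$ be the mean number of bridges per unit length. On each compact subset of $\Omega$,*
$$\limsup_N\ \max_j\ \sup\big(|\partial_{a_j}\mathsf n|+|\partial_{b_j}\mathsf n|\big)\le C,$$
*where $C$ does not depend on the sequence of endpoints.*

By Lemma 3, every subsequence has a further subsequence along which
$$\Lambda(F)=\lim\langle e^{\hat F}\rangle$$
exists for all real or complex $F$. The limit is continuous in the $C^1[-K,K]$ norm. Call $F$ *polynomial* if $f,g$ are smooth, compactly supported, and equal to real polynomials on $[-K,K]$. At complex arguments, $f,g$ will denote these polynomials.

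For such an $F$, extract once more so that $\langle h\rangle_F-\langle h\rangle$ converges weakly in $\lambda$ to a function $R(\lambda,t)$. By (K3) this can be done for all $t$ at once. The function $R$ is bounded, has bounded support, and has moments polynomial in $t$. Moreover,
$$\partial_s\log\Lambda(F+s\tilde F)\big|_{s=0}=\int\tilde f'(\lambda)R(\lambda,0)\,d\lambda+\int\tilde g'(\lambda)R(\lambda,1)\,d\lambda.\tag{5}$$

**Corollary 5.** *Inside $\Omega$, $R$ is locally Lipschitz in $\lambda$.*

*Proof.* Couple the endpoints as in Lemma 3 and interpolate linearly. With probability tending to one, the empirical measures stay close to $\mu,\nu$ along the segment, so Proposition 4 applies.

For all endpoints, the derivative of the mean height in one endpoint is nonnegative by (K4). Its integral over $\lambda$ is at most one by (K3). The second moment bound therefore makes the remaining event negligible. Thus $|\int\psi'R\,d\lambda|\le C\|\psi\|_1$ for smooth $\psi$ supported in a compact part of a time slice of $\Omega$. ∎

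## IV. Solution of the Burgers equation

### A. The algebraic curve

We recall the loop equation [8]. Write $\mathrm{tr}=\mathrm{Tr}/N$, $G_N(x)=\mathrm{tr}(x-A)^{-1}$ and
$$U=\mathrm{tr}\,\frac1{x-A}\frac{W'(y)-W'(B)}{y-B},\qquad P_N=\mathrm{tr}\,\frac{V'(x)-V'(A)}{x-A}\frac{W'(y)-W'(B)}{y-B}.$$
Integration by parts in $B$ gives $\langle\mathrm{tr}(x-A)^{-1}W'(B)\rangle=\langle xG_N-1\rangle$. Integration by parts in $A$ then gives
$$\langle(y-V'(x)+G_N)U\rangle=\langle(W'(y)-x)G_N-P_N+1\rangle.$$
Let $P_\infty$ be a subsequential limit of $\langle P_N\rangle$. By (K1), $y=V'(x)-G_\mu(x)$ solves
$$\mathcal E(x,y):=(V'(x)-y)(W'(y)-x)-P_\infty(x,y)+1=0.$$
By symmetry, so does $x=W'(y)-G_\nu(y)$. The leading coefficient of $\mathcal E$ in each variable is constant. Hence $G_\mu,G_\nu$ are algebraic and bounded, which gives the assertion about the densities.

Put $d_a=\deg V'$ and $d_b=\deg W'$. The Newton polygon has two edges at infinity, joining $(d_a+1,0)$, $(d_a,d_b)$ and $(0,d_b+1)$. Both have lattice length one. There are thus exactly two places at infinity, each of multiplicity one: $\infty_a$, where $y\sim V'(x)$, and $\infty_b$, where $x\sim W'(y)$. The form $y\,dx$ has nonzero residue at $\infty_a$, so both lie on the same component. Therefore $\mathcal E$ is irreducible.

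Let $S_a\subset\mathcal C$ be the sheet $y=V'-G_\mu$ over the complement of $\operatorname{supp}\mu$. Define $S_b$ likewise, and write $S_a^\pm,S_b^\pm$ for their upper and lower halves. The characteristics of (2) suggest the coordinates
$$x_t=(1-t)x+ty,\qquad\xi=y-x.$$

### B. Moments at intermediate times

Let $[\![\cdot]\!]$ be the normalised average for the signed weight $\Delta(a)\Delta(b)\prod_ie^{N(a_ib_i-V(a_i)-W(b_i))}$ on $\mathbb R^{2N}$. For a polynomial $P$, put $L_N(P)=N^{-1}\sum_i[\![P(a_i,b_i)]\!]$. Expanding the Karlin–McGregor determinants gives
$$\frac1N\Big\langle\sum_iq(\lambda_i(t))\Big\rangle=L_N\Big(\big(e^{t(1-t)\partial^2/2N}q\big)(x_t)\Big).\tag{6}$$

Integration by parts replaces $b_i$ by the operator $V'(a_i)-N^{-1}\partial_{a_i}$. With $D(z)=\prod_i(z-a_i)$, we have
$$\sum_iq(a_i)\frac{\partial_{a_i}^m\Delta}{\Delta}=\frac1{2\pi i}\oint\frac{q\,D^{(m+1)}}{(m+1)D}\,dz,\qquad \frac{D^{(m+1)}}{N^{m+1}D}=\Big(G_N+\frac{\partial_z}N\Big)^mG_N.$$
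Consequently, if $\partial_y\tilde P=P$,
$$L_N(P)=-\frac1{2\pi i}\Big\langle\oint\tilde P(z,V'(z)-G_N(z))\,dz\Big\rangle+\frac1N\langle\cdots\rangle.\tag{7}$$
The dots denote a polynomial in $1/N$, the coefficients of $V$, and finitely many $\mathrm{tr}A^k$. The same formula holds with the two matrices exchanged.

Let $\Gamma_a,\Gamma_b$ be large counterclockwise circles in $S_a,S_b$. Taking the limit in (6) and (7), and integrating by parts,
$$\int q(\lambda)\rho(\lambda,t)\,d\lambda=-\frac1{2\pi i}\oint_{\Gamma_a}q(x_t)\,\xi\,dx_t.\tag{8}$$

We also need a regularity remark, in the spirit of [24]. Suppose signed measures on a fixed interval have bounded total variation for $t\in[0,1]$. Suppose their $k$-th moments are polynomials in $t$ of degree $O(k)$. Then their Cauchy transforms are smooth in $t$, with all time derivatives holomorphic off the interval.

To see this, expand $1/(z-\lambda)$ in Chebyshev polynomials. The coefficients decay geometrically, while each time derivative costs $O(k^2)$ by Markov's inequality. The remark applies to $\rho$ and to $R$.

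### C. The sheets seen at time $t$

For $0<t<1$, the equation $x_t=z$ has $d_a+d_b$ solutions on $\mathcal C$. On each of these sheets, $\xi(z,t)$ solves (2). For large $z$, let $\mathcal D_t(z)$ consist of the $d_a$ solutions near $\infty_a$, and put $s_l=\sum_{\mathcal D_t(z)}\xi^l$. Equations (8) and (2) give
$$s_1=\text{polynomial in }z-\int\frac{\rho(\lambda,t)}{z-\lambda}\,d\lambda,\qquad \frac{\partial_zs_{l+1}}{l+1}=-\frac{\partial_ts_l}{l}.$$
By the remark and induction, every $s_l$ extends to both open half-planes, smoothly in $t$. Newton's identities then define $\mathcal D_t(z)$ as a continuously varying set of sheets for all nonreal $z$.

The real points $(\lambda,t)$ where two values of $\xi$ coincide form the *discriminant curve*. It has no horizontal segment, since $\mathcal E$ is irreducible.

**Lemma 6.** *Off the discriminant curve, $\mathcal D_t(\lambda+i0)=\mathcal D_t(\lambda-i0)$ where $\rho=0$. In $\Omega$ the two sets differ by exactly one sheet: the first contains $\xi_*$ and the second $\bar\xi_*$.*

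*Proof.* The argument is a simple case of the converse to Abel's theorem [25]. Let $\sigma$ be the counting measure of the values of $\xi$ in the first set, minus that of the second. Inside $\Omega$, subtract also $\delta_{\xi_*}-\delta_{\bar\xi_*}$. It suffices to prove $\sigma=0$ on a dense open set. We may thus work where its atoms are distinct smooth solutions of (2), with constant weights.

The measure $\sigma$ is odd under conjugation. The jump of $s_1$ shows that its first moment vanishes. Its moments $m_l$ satisfy $(l+1)\partial_tm_l+l\,\partial_\lambda m_{l+1}=0$. Hence they are all polynomials in $\lambda$.

At fixed $t$, the function $\int\sigma(d\xi)/(\zeta-\xi)$ is rational in $\zeta$, and its expansion at infinity has coefficients in $\mathbb C[\lambda]$. It is therefore rational in $(\lambda,\zeta)$. By irreducibility, its residue is the same integer on every sheet of $\mathcal C$. Oddness forces this integer to vanish.

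Thus $\sigma$ is zero outside $\Omega$ and a multiple of $\delta_{\xi_*}-\delta_{\bar\xi_*}$ inside. Its first moment vanishes, so $\sigma=0$. ∎

### D. Gluing the three pieces

By Lemma 6, $\Phi$ takes values in the curve. It is injective, since $t=-\operatorname{Im}x/\operatorname{Im}\xi$. It lifts continuously to $\mathcal C$, because near a singular point a connected punctured neighbourhood must enter a single branch. Its image is open.

Fix a generic $p\in\mathcal C$ and ask whether $p\in\mathcal D_t(x_t(p))$. The answer can change only when $x_t(p)$ is real, which happens at most once. By Lemma 6, $p$ then enters $\mathcal D_t$ if it belongs to $\Phi(\Omega)$ or its conjugate. Otherwise nothing changes.

For small $t$, the answer is yes exactly when $p\in S_a$. Indeed, remove from $S_a$ an $\epsilon/2$-neighbourhood of the support. For small $t$ we have $|\operatorname{Im}x_t|<\epsilon$ on the new boundary. By the argument principle, the remaining region contains exactly $d_a$ solutions of $x_t=z$ whenever $|\operatorname{Im}z|>\epsilon$. These form $\mathcal D_t(z)$. Similarly, for $t$ near one, the answer is no exactly when $p\in S_b$.

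It follows that $S_a$, $\Phi(\Omega)$, its conjugate and $S_b$ are disjoint open sets with dense union.

Let $p$ be a boundary point of $S_a^+$ or $\Phi(\Omega)$ with $x$ real and $\operatorname{Im}y>0$. The sign of $\operatorname{Im}\xi$ excludes $S_a^-$ and the conjugate of $\Phi(\Omega)$ near $p$. The sheet $S_b$ is excluded too: its boundary has $y$ real, so it would otherwise contain a whole neighbourhood of $p$.

Hence the side $\operatorname{Im}x>0$ lies in $S_a^+$ and the side $\operatorname{Im}x<0$ in $\Phi(\Omega)$, each set being dense and relatively closed there. This is the seam at $t=0$. The seam at $t=1$ is treated in the same way. At every other boundary point of the three pieces, $x$ and $y$ are real or infinite.

Let $\Sigma'$ be the union of $S_a^+$, $\Phi(\Omega)$, $S_b^-$ and the two seams. It is open and disjoint from its conjugate. Together they miss only the real points and a finite set. So $\Sigma'$ is one half $\Sigma$ of $\mathcal C$ with finitely many points removed.

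Define $\iota:\Sigma'\to\mathbb R^2$ on the three pieces by
$$(\operatorname{Re}x,-\operatorname{Im}x),\qquad\Phi^{-1},\qquad(\operatorname{Re}y,1-\operatorname{Im}y).$$
This is a continuous injection, so $\Sigma$ is planar. The complement of its image is the *empty region* $\mathcal Z=\{\rho=0,\ 0\le t\le1\}$. We have also shown that $\mathcal D_t$ consists of the points whose second coordinate under $\iota$ is less than $t$, and their conjugates.

### E. The boundary circles

Lemma 6 shows that $\mathcal Z$ is semi-algebraic. The limiting height $\int_\lambda^\infty\rho$ is constant on each of its components.

For a finite real point $p$, let $I(p)$ be the set of limit points of $\iota$ at $p$. It is connected, and lies in $\mathcal Z$ and on the line $\lambda=x_t(p)$. So it is a point or a segment. Along a connected boundary arc, these sets stay in one component of $\mathcal Z$.

Outside the real parts of $S_a$ and $S_b$, the boundary borders $\Phi(\Omega)$ except at finitely many points. Call these closed arcs *edge arcs*. Since $\operatorname{Im}\xi>0$ on $\Phi(\Omega)$, the real function $\xi$ is strictly monotone along each edge arc. In particular, no circle is a single edge arc.

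The two arcs leaving $\infty_a$ have heights $0$ and $1$. They cannot be the same arc, so both end at $\infty_b$. They form the outer circle and contain no gap.

Under (NS), a component of $\mathcal Z$ contains at most one gap. Every other circle then consists of one gap and one edge arc. There are $\mathsf g+1$ circles, and planarity gives genus $\mathsf g$. This proves Theorem 1. ∎

We record a further consequence of (NS): **distinct edge arcs are mapped into distinct components of $\mathcal Z$.**

## V. Fluctuations

### A. The response is harmonic

Fix a polynomial $F$. The weight $e^F$ replaces $V,W$ by $V-f/N$ and $W-g/N$. By Lemma 3, normalised traces deviate by $O(1/N)$ from their unperturbed means, in every moment and under both laws. We may therefore linearise (7) and its counterpart for $B$. This gives
$$\lim N\big(L_N^F(P)-L_N(P)\big)=-\frac1{2\pi i}\oint_{\Gamma_a}P\omega=\frac1{2\pi i}\oint_{\Gamma_b}P\omega,\tag{9}$$
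where
$$\omega=d\Big(\int\frac{R(s,0)\,ds}{x-s}-f(x)\Big)\ \text{ on }S_a,\qquad \omega=d\Big(g(y)-\int\frac{R(s,1)\,ds}{y-s}\Big)\ \text{ on }S_b.$$

We use a standard form of Serre duality. Germs of meromorphic differentials at $\infty_a,\infty_b$ come from a differential holomorphic elsewhere if their total residue vanishes against every function with poles only at these points.

The product of such a function with $\partial_y\mathcal E$ is a polynomial in $x,y$. So (9) applies the criterion to $(\partial_y\mathcal E)\omega$. Hence $\omega$ is one real meromorphic differential on $\mathcal C$. Its finite poles lie among the zeros of $\partial_y\mathcal E$.

By (6) and (9), for large $z$,
$$\int\frac{R(\lambda,t)}{z-\lambda}\,d\lambda=\sum_{p\in\mathcal D_t(z)}\int^p\omega+\text{real polynomial in }z.\tag{10}$$
This identity and its time derivative continue to the upper half-plane. Take imaginary parts on the real axis. By Lemma 6, all sheets other than $\Phi$ are real or occur in conjugate pairs. Thus
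$$dR=-\pi^{-1}\operatorname{Im}\Phi^*\omega$$
in $\Omega$, away from finitely many non-horizontal curves. Corollary 5 shows that $R$ has no jump across them.

Define $\tilde R$ on $\Sigma'$ as $R\circ\Phi^{-1}$ on $\Phi(\Omega)$, and as the Poisson extensions of $R(\cdot,0)$ and $R(\cdot,1)$ on $S_a^+$ and $S_b^-$. The function
$$\tilde R+\pi^{-1}\operatorname{Im}f\,\mathbf 1_{S_a^+}-\pi^{-1}\operatorname{Im}g\,\mathbf 1_{S_b^-}$$
has differential $-\pi^{-1}\operatorname{Im}\omega$ on each piece. It is continuous across the seams, because $R$ is weakly continuous in $t$. It is bounded near every finite point. Therefore it is harmonic on $\Sigma$, and the finite poles of $\omega$ are simple and real.

It follows that $-\nabla^2\tilde R=\pi^{-1}dF$, and
$$\tilde R=\frac1\pi\int\mathcal G(\cdot,p)\,dF(p)+v_F.\tag{11}$$
Here $v_F$ is bounded and harmonic, with piecewise constant boundary values. Its jumps are, up to sign, the residues of $\omega$.

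Let $\mathcal V$ be the span of the $v_F$, over all polynomial $F$ and all subsequences. It has finite dimension.

### B. Removing the hidden poles

**Lemma 7.** *Assume (NS). If $v\in\mathcal V$ has no jump on the real parts of $S_a$ and $S_b$, then it has no jump at all.*

*Proof.* Consider the corresponding linear combinations of $\omega$ and $R$. Fix a real point $(x_0,y_0)$ of the plane curve, and let $p_1,\dots,p_r$ be the poles above it. Their residues sum to zero. This follows from (9) and the residue theorem, with $P$ equal to one at $(x_0,y_0)$ and zero at the images of the other poles.

The $p_i$ lie on edge arcs and share the same value of $\xi$. By monotonicity they lie on distinct arcs. So the segments $I(p_i)$ lie in distinct components of $\mathcal Z$, all on the line
$$\lambda_0(t)=(1-t)x_0+ty_0.$$
Order them by time. Between $I(p_k)$ and $I(p_{k+1})$ the line must pass through $\Omega$.

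Choose such a time $t$, avoiding the lines of the other poles. At that time, neighbourhoods of $p_1,\dots,p_k$ belong to $\mathcal D_t$, while neighbourhoods of the remaining $p_i$ do not. Near $z=\lambda_0(t)$, the right side of (10) is thus
$$\Big(\sum_{i\le k}\operatorname{Res}_{p_i}\omega\Big)\log(z-\lambda_0(t))+\text{continuous}.$$
The coefficient is a jump of $R$ inside $\Omega$, so it vanishes by Corollary 5. All partial sums vanish, and hence all residues vanish. ∎

### C. The Gaussian part

Assume (NS). The zeros of $\partial_y\mathcal E$ cut the complements of the supports into finitely many intervals. By Lemma 7, an element of $\mathcal V$ is determined by its values on these intervals.

For each interval choose a *step statistic*, for which $f'$ or $g'$ is a bump of mass one inside it. For any $F$ there is then a combination $F^\circ$ of step statistics, linear in $F$, such that
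$$\int v\,dF=\int v\,dF^\circ\qquad(v\in\mathcal V).$$

By (5) and (11), $\log\Lambda(F)-Q(F,F)/2$ depends only on these integrals. This holds first for polynomial $F$, and then for all $F$ by continuity. The measure $dF^\circ$ sits on the boundary of $\Sigma$, so $Q(F^\circ,\cdot)=0$. Hence
$$\Lambda\big(s(F-F^\circ)+s'F^\circ\big)=e^{s^2Q(F,F)/2}\Lambda(s'F^\circ).$$
The subsequence was arbitrary, so this proves Theorem 2(ii).

Now assume also (NO). A statistic whose test functions vanish near the supports is zero with probability tending to one. By Lemma 3, its mean tends to zero under every weight $e^F$. Thus $R(\cdot,0)$ and $R(\cdot,1)$ are locally constant off the supports. Lemma 7 gives $\mathcal V\subset\operatorname{span}(w_j)$, and
$$\Lambda(F)=e^{Q(F,F)/2}\,\Theta(\ell(F)),\qquad\Theta(v)=\Lambda\Big(\sum_jv_jF_j\Big).\tag{12}$$
Here $F_j$ is a step statistic in gap $j$. It is an integer with probability tending to one. So $\Theta$ is the entire Laplace transform of a law on a translate of $\mathbb Z^{\mathsf g}$.

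### D. The discrete part

We identify $\Theta$ through ratios of characteristic polynomials. Under any real weight $e^F$, the $a_i$ form a determinantal process. Its kernel is a projection $\Pi$ onto the polynomials of degree less than $N$. Put $r_w(s)=1/(w-s)$ and $k_w=\Pi r_w$. The ratio formula used in [6, Section V] reads
$$\langle D(z)/D(w)\rangle=1+(z-w)k_w(z).$$
It follows from Andréief's identity in the basis $1,(w-s),(w-s)s,\dots,(w-s)s^{N-2}$.

For polynomials $q$ of degree less than $N$, we have $(1-\Pi)(r_wq)=q(w)(r_w-k_w)$. Therefore
$$\operatorname{Cov}\Big(\frac{D'}D(z),\frac{D'}D(w)\Big)=\mathrm{Tr}\,\Pi r_z(1-\Pi)r_w\Pi=\frac{k_w(z)-k_z(w)}{z-w}-k_w(z)k_z(w).$$
Together these give the exact identity
$$\Big\langle\frac{D(z)}{D(w)}\Big\rangle\Big\langle\frac{D(w)}{D(z)}\Big\rangle=1+(z-w)^2\operatorname{Cov}\Big(\frac{D'}D(z),\frac{D'}D(w)\Big).\tag{13}$$

Let $U_j$ be locally holomorphic with $\operatorname{Im}U_j=\pi w_j$. Take as $A$-cycles the doubles of paths from the outer circle to the $O_j$, and as $B$-cycles the $O_j$. Then the $dU_j$ have $A$-periods $2\pi i\delta_{jk}$ and $B$-periods $-M_{jk}$.

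Let $E$ be the prime form for this basis, and $\mathsf B=\partial_z\partial_w\log E=-4\pi\partial_z\partial_w\mathcal G$ [26]. When $z$ goes around $O_k$, the vector $U=U(z)-U(w)$ becomes $U-Me_k$, and $E^2$ is multiplied by $e^{M_{kk}-2U_k}$.

For $z,w\in S_a^+$, the Poisson formula gives
$$\ell_j\Big(\sum_i r_z(a_i)\Big)=U_j'(z),\qquad Q\Big(\sum_ir_z(a_i),\sum_ir_w(a_i)\Big)=\mathsf B(z,w)-\frac1{(z-w)^2}.$$
By integration, the statistic $\log(D(z)/D(w))$ has $\ell=U$ and $e^{Q}=(z-w)^2/E^2$.

Apply (13) under the weight $\exp\sum_jv_jF_j$. The two centrings cancel, and (12) yields
$$\Theta(v+U)\Theta(v-U)=E^2\,\Theta(v)^2\Big[\mathsf B+\sum_{j,k}\partial_j\partial_k\log\Theta(v)\,U_j'(z)U_k'(w)\Big].\tag{14}$$
This is an identity of Fay for theta functions [26]. We use it in the converse direction.

The bracket is single-valued. Continuing $z$ around $O_k$, we find that
$$r(v)=e^{v_k}\,\Theta(v-Me_k)/\Theta(v)$$
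satisfies $r(v+U)=r(v-U+Me_k)$ for all $v,z,w$. So $r(v+2U)$ does not depend on $z$. The $dU_j$ are linearly independent, and therefore $r$ is constant.

For the lattice probabilities $p(n)$ this says $p(n+e_k)=C_k\,e^{-(Mn)_k}p(n)$. Hence $p$ is a discrete Gaussian with matrix $M$.

The mean of this law is a homeomorphic function of its centre, and commutes with integer shifts. Choose $c_N$ so that the mean equals $(\langle F_j\rangle)_j$. Then (4) holds along a further subsequence of every subsequence. This proves Theorem 2(iii). ∎

### E. Two intervals

Suppose both supports are intervals and (NO) holds. Then $\mathcal C$ is a sphere. Choose a coordinate $\zeta$ with $\infty_a=\infty$ and $\infty_b=0$, so that $x,y$ are Laurent polynomials. For polynomial $f,g$, write
$$f(x(\zeta))=\sum_kf_k\zeta^k,\qquad g(y(\zeta))=\sum_kg_k\zeta^k.$$
The differential $\omega$ has no finite poles, so $\omega=d\sum_{k>0}(g_{-k}\zeta^{-k}-f_k\zeta^k)$. By (9), the centred statistic $\mathrm{Tr}f(A)+\mathrm{Tr}\,g(B)$ converges in law to a Gaussian of variance
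$$\sum_{k>0}k\,\big(f_kf_{-k}+2f_kg_{-k}+g_kg_{-k}\big).\tag{15}$$

## VI. Summary and outlook

For confining polynomial potentials of degree at least four, the bridges fill the part of the spectral curve between the two resolvent sheets. Without splitting, this determines the genus and the Gaussian part of the fluctuations. Without outliers as well, a ratio identity for characteristic polynomials determines the discrete part.

We have not computed the centres $c_N$ or the order-one corrections to the means. Nor have we identified the fluctuations in the split phase, where the numbers of eigenvalues in matching groups should be tied together. Non-polynomial potentials and real symmetric matrices also lie outside our argument.

## Appendix A: Exponential size of the response to one endpoint

In both appendices $x$ denotes position, and $a,b$ are as in Proposition 4. By time reversal it suffices to treat $\partial_{b_j}$, for an arbitrary sequence $j=j(N)$.

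Let $p_t$ be the Gaussian density of variance $t/N$, and let $\mathsf K_{ik}=p_1(a_i-b_k)$. Then
$$\mathsf n=\sum_{i,k}p_{1-t}(x-b_k)(\mathsf K^{-1})_{ki}\,p_t(x-a_i).$$
Differentiation gives $\partial_{b_j}\mathsf n=\varphi\chi$, where
$$\chi=\sum_i(\mathsf K^{-1})_{ji}\,p_t(x-a_i),\qquad\varphi=\partial_{b_j}p_{1-t}(x-b_j)-\sum_kp_{1-t}(x-b_k)(\mathsf K^{-1}\partial_{b_j}\mathsf K)_{kj}.$$
These solve the forward and the backward heat equation respectively.

In (K3), the centre of mass is an independent Gaussian of variance $t(1-t)/N^2$. Also, the weight $e^{N\mathrm{Tr}AB}$ has logarithmic derivative $O(N)$ in $b_j$. Integrating out the centre of mass gives, on compact time intervals,
$$\mathsf n\le CN^2,\qquad|\varphi\chi|\le CN^3.\tag{A1}$$

**Lemma 8.** *On a closed disc in $\Omega$, define $\Xi$ by $d\Xi=u\,dx+\frac12(\pi^2\rho^2-u^2)\,dt$. There are constants $\kappa_N$ such that, uniformly,*
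$$|\varphi|\le e^{N\Xi-\kappa_N+o(N)},\qquad|\chi|\le e^{-N\Xi+\kappa_N+o(N)}.$$

*Proof.* For diagonal $n\times n$ matrices, put
$$J_t(X,Y)=t^{-n^2/2}\int e^{-N\mathrm{Tr}(X-UYU^*)^2/2t}\,dU.$$
By the HCIZ formula, $\det[p_t(x_i-y_k)]$ is a constant times $\Delta(x)\Delta(y)J_t$. Cramer's rule and Andréief's identity then give
$$\begin{aligned}\chi&=c_-\int_{\mathbb R^{N-1}}\prod_l(x-y_l)\,J_t(a,(y,x))\,J_{1-t}(y,b\setminus b_j)\,\Delta(y)^2dy,\\ \varphi&=c_+\int_{\mathbb R^N}\prod_l(x-y_l)\,J_t(a,y)\,J_{1-t}((y,x),(b,b_j))\,\Delta(y)^2dy.\end{aligned}$$
The constants $c_\pm$ do not depend on $x,t$. Up to sign, write these expressions as $T_\mp(x,t)\langle\prod_l(x-y_l)\rangle_\mp$, with $T_\mp>0$ and normalised averages. We treat the minus sign in Steps 1–3; the other follows by time reversal.

**Step 1: the characteristic polynomial.** Compare the law of $y$ with that of $N-1$ bridges from $a\setminus a_N$ to $b\setminus b_j$. The corner of a random matrix with spectrum $a$ is unitarily invariant and has interlacing spectrum. Its last row contributes $e^{O(N)}$ to $J_t$. The relative density is therefore at most $\exp[CN(1+\max|y_l|)]$.

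For the bridges, $\max|y_l|$ has tails $e^{-cNr^2}$, and the empirical measure concentrates at speed $N^2$. So $y$ is bounded and close in distribution to $\rho(\cdot,t)$, up to contributions $e^{-C'N}$ with $C'$ as large as we wish. Upper semicontinuity of the logarithm gives
$$\Big\langle\prod_l|x-y_l|\Big\rangle_-\le e^{N\mathcal U+o(N)},\qquad\mathcal U=\int\log|x-y|\,\rho(y,t)\,dy.\tag{A2}$$

**Step 2: one row of an HCIZ matrix.** Let $X=\mathrm{diag}(x_1,\dots,x_N)$ be bounded, with empirical measure tending to $\rho(\cdot,t)$. Suppose $x_N\to x$ and $(x,t)\in\Omega$. Let $A$ have spectrum $a$ and weight $e^{N\mathrm{Tr}XA/t}$. With $k=-u-\mathcal H\rho$ and $\alpha(x)=x+tk(x)$, we claim that
$$A_{NN}\to\alpha(x)\ \text{in probability},\qquad\sum_{i<N}\langle|A_{iN}|^2\rangle\to t\int\frac{\alpha(x)-\alpha(y)}{x-y}\rho(y,t)\,dy.\tag{A3}$$

The function $\mathcal I(X)=\frac tN\log\int e^{N\mathrm{Tr}XA/t}dU$ is convex and conjugation invariant. Its gradient is $\mathrm{diag}(\alpha_i)$, where $\alpha_i=\langle A_{ii}\rangle$. Its second derivative in an off-diagonal direction gives
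$$\langle|A_{il}|^2\rangle=\frac tN\,\frac{\alpha_i-\alpha_l}{x_i-x_l}.\tag{A4}$$
In particular, $\alpha_i$ increases with $x_i$.

Consider bridges from $a$ at time $0$ to $X$ at time $t$. Their mean moments are polynomials in time of bounded degree, so their time derivatives converge. By (K3), at the final time this says
$$\frac1N\sum_iq'(x_i)\frac{x_i-\alpha_i}t-\frac1{2N^2}\sum_{i,l}\frac{q'(x_i)-q'(x_l)}{x_i-x_l}\to\int q'u\rho .$$
Thus $N^{-1}\sum_i\alpha_i\delta_{x_i}\to\alpha\rho$. By monotonicity, $\alpha_i-\alpha(x_i)\to0$ uniformly for $x_i$ near $x$.

Replacing $x_N$ by $x_N+s$ weights the law by $e^{NsA_{NN}/t}$ and changes the limiting mean to $\alpha(x+s)$. Chernoff's bound now gives the first claim.

For the second claim, (A4) handles the terms with $|x_i-x|>\delta$. Let $v$ be the vector of the remaining $A_{iN}$. Its dimension $n'$ is comparable to $N\delta$.

Add to $X$ a last column $w$ of norm $\delta$, supported on these indices, together with its adjoint row. Only this block changes, and its eigenvalues stay within $3\delta$ of $x$. Along the perturbation, $\nabla\mathcal I=\alpha(x)\mathrm{Id}+O(\delta)$ on the block for large $N$. The perturbation is traceless, with trace norm $2\delta$. Hence
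$$\langle e^{2N\operatorname{Re}(w^*v)/t}\rangle\le e^{CN\delta^2}.$$
The average of the exponential over the sphere $|w|=\delta$ is
$$\sum_{m\ge0}\frac{(N\delta|v|/t)^{2m}}{m!\,n'(n'+1)\cdots(n'+m-1)}\ \ge\ \tfrac12e^{cN\delta|v|^2}.$$
For the inequality, keep the terms $m\le Cn'$ and use that $|v|$ is bounded. Jensen's inequality gives $\limsup\langle|v|^2\rangle\le C\delta$, which proves (A3).

**Step 3: the gradient of $T_-$.** Regard $y$ as the spectrum of a Hermitian matrix and integrate over that matrix. With $A'$ the corner of $A$, and $B'$ of spectrum $b\setminus b_j$,
$$T_-\propto t^{-N+1/2}\iint\exp\Big[-\frac N{2t}\Big((x-A_{NN})^2+2\sum_{i<N}|A_{iN}|^2\Big)-\frac N2\mathrm{Tr}(A'-B')^2\Big].\tag{A5}$$
The integrals are over the two orbits. By Steps 1 and 2, with bounded convergence,
$$N^{-1}\partial_x\log T_-\to k,\qquad N^{-1}\partial_t\log T_-\to\tfrac12k^2+k\mathcal H\rho-\mathcal H(k\rho).$$
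We have $\partial_x\mathcal U=\mathcal H\rho$ and $\partial_t\mathcal U=-\mathcal H(u\rho)$. Using $2\mathcal H(\rho\mathcal H\rho)=(\mathcal H\rho)^2-\pi^2\rho^2$, we obtain
$$\nabla\big(N^{-1}\log T_\mp+\mathcal U\big)\to\mp\nabla\Xi .$$
By (A2), it remains to prove $T_-T_+e^{2N\mathcal U}\le e^{o(N)}$ at one point.

**Step 4: matching the normalisations.** We use a switching argument familiar from near-perfect matchings [27]. In a finite acyclic graph with nonnegative weights, let $\mathcal W(I,J)$ be the weight of vertex-disjoint path systems from sources $I$ to sinks $J$. For an extra source $s$ and extra sinks $e_1,e_2,e_3$,
$$\mathcal W(I,Je_1)\mathcal W(Is,Je_2e_3)\le\mathcal W(I,Je_2)\mathcal W(Is,Je_1e_3)+\mathcal W(I,Je_3)\mathcal W(Is,Je_1e_2).$$
To prove this, split each interior vertex in two, so that path systems become bipartite matchings. Superpose two matchings counted on the left. The alternating path from $e_1$ ends at $e_2$ or $e_3$. Exchanging its edges is a weight-preserving injection into the right side.

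Discretise $y$ on a grid containing $x$. The matrices $p_t(a_i-y_l)$ and $p_{1-t}(y_l-b_k)$ are totally positive. Their minors are therefore path weights in planar networks [28]. Glue the two networks at all grid points except $x$.

Take $I=a$ and $J=b\setminus b_j$. Let $e_1$ and $s$ be the two copies of $x$. Let $e_2=b_j$, and let $e_3=b'$ be a new endpoint at distance between $1/N$ and $2/N$ from $b_j$. Refine the grid and divide by $(\det\mathsf K)^2$.

The factor $\prod_{k\ne j}|b'-b_k|/|b_j-b_k|$ occurs on both sides. Moving $b_j$ to $b'$ changes $J_1(a,b)$, and the analogue of (A5) for $T_+$, by bounded factors. With primes denoting this move, we get
$$T_-T_+\Big\langle\prod_l|x-y_l|\Big\rangle_-\Big\langle\prod_l|x-y_l|\Big\rangle'_+\le CN(\mathsf n+\mathsf n')\le CN^3.$$

For $x\in[x_0,x_0+\eta]$, we may replace $x$ by $x_0$ in every $J$ at a cost $e^{CN\eta}$. Take logarithms, apply Jensen's inequality to the two averages, and average over $x$. The averaged logarithm is continuous and bounded below, so Step 1 applies. Letting $N\to\infty$ and then $\eta\to0$ gives the required bound at $x_0$. ∎

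## Appendix B: From exponential estimates to a bounded response

**Lemma 9.** *There are absolute constants $R_0,\varepsilon,C>0$ with the following property. Let real functions on the disc of radius $R_0$ satisfy*
$$\varphi_t+\frac\hbar2\varphi_{xx}+\frac\varphi{2\hbar}=0,\qquad\chi_t-\frac\hbar2\chi_{xx}-\frac\chi{2\hbar}=0,$$
*with $|\varphi|,|\chi|\le e^{\varepsilon/\hbar}$ and $|\varphi\chi|\le\hbar^{-4}$. Let $H_x=-\varphi\chi$ and $H_t=\frac\hbar2(\varphi_x\chi-\varphi\chi_x)$. For small $\hbar$,*
$$|\varphi\chi|\le C(1+\|H\|_{L^1})\qquad\text{when }x^2+t^2\le\tfrac12.$$

*Proof.* Put $L=\varepsilon/\hbar$. Constants below do not depend on $\varepsilon$.

**Step 1: splitting into two waves.** Work first on the unit disc. Let $\mathcal S=ikX+(k^2-1)T/2$. A fundamental solution of the first equation is
$$\frac1{2\pi\hbar}\int_{|k|<1}e^{\mathcal S/\hbar}dk\quad(T>0),\qquad-\frac1{2\pi\hbar}\int_{|k|>1}e^{\mathcal S/\hbar}dk\quad(T<0).$$
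After a cutoff, $\varphi$ near the origin is its convolution with a source on a fixed annulus. Interior derivative estimates bound that source by $Ce^{L}$.

For small fixed $\eta$, join $1$ to $k_1=1+\eta(iX-T)$, join $-1$ to $-\bar k_1$, and continue horizontally. On the horizontal part, $\operatorname{Re}\mathcal S\le-\eta(X^2+T^2)/2$. Its contribution is exponentially small, up to an integrable factor $|T|^{-1/2}$.

Now freeze $k_1$ at its value for the origin, where $(X,T)=(X_0,T_0)$. The error is again exponentially small. On the remaining segment $k=1+s(iX_0-T_0)$, and at complex distance $r$ from the origin,
$$\mathcal S-iX=-s(X_0^2+T_0^2)+O(sr+s^2).$$
Its real part is nonpositive for small $r$ and $\eta$.

The same argument applies to $\chi(-x,-t)$. The equations are invariant under scaling $x,t,\hbar$ together. So for large $R_0$ and small $\varepsilon$,
$$\varphi=2\operatorname{Re}(e^{ix/\hbar}\varphi_+)+O(e^{-c/\hbar}),\qquad\chi=2\operatorname{Re}(e^{-ix/\hbar}\chi_+)+O(e^{-c/\hbar}).$$
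By interior estimates, these relations may be differentiated in $x$. The waves are exact solutions. The amplitudes $\varphi_+(z,t),\chi_+(z,t)$ are entire and bounded by $e^{2L}$ for $|z|,|t|\le10$. Their product $m=\varphi_+\chi_+$ obeys
$$m_t+im_z+w_z=0,\qquad w=\tfrac\hbar2(\varphi_+'\chi_+-\varphi_+\chi_+').\tag{B1}$$
It suffices to bound $m$.

**Step 2: a polynomial bound.** Integrate $\varphi\chi(x+s,t)$ over $|s|\le1$ against
$$e^{-2i(x+s)/\hbar}\,e^{-s^2/\hbar}\,\frac{\sin(s/\hbar)}{\pi s}.$$
Shift each exponential term to one of the contours $s\pm i(1-|s|)/2$. Only one residue survives, equal to $\varphi_+\overline{\chi_+}$. The rest is $O(e^{4L-c/\hbar})$.

Hence $|m|\le\hbar^{-5}$ for real $|x|\le8$. The two-constants theorem gives
$$\log|m(x+iy,t)|\le5\log(1/\hbar)+CL|y|\qquad(|x|,|y|\le2).\tag{B2}$$

**Step 3: a weighted maximum.** Set
$$d=1-x^2-(y-t)^2-|y|.$$
Let $\vartheta(d)=-12\log d$ for $d\ge L^{-1/2}$. Continue it to smaller $d$ by its second-order Taylor polynomial. Then
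$$0<\vartheta''\le\min(12L,\ \vartheta'^2/12),\qquad\vartheta(d)\ge6\log L+6Ld^2\quad(d\le0).$$
Let $\mathsf M$ be the maximum of $|m|e^{-\vartheta(d)}$ over $|z|\le10$ and real $|t|\le10$. We may assume $\mathsf M\ge1$. Mark values at a maximiser with a star, and put $\gamma=|\vartheta'(d_*)|$. Since $|m|\le e^{4L}$, we have $d_*>-1$. Thus the maximiser is well inside the domain, and $\gamma\le CL$.

We claim that, within distance $c/\gamma$ of the maximiser,
$$\hbar^{j+k}|\varphi_+^{(j)}\chi_+^{(k)}|\le C\varepsilon^{j+k}|m_*|\qquad(j+k\le1).\tag{B3}$$

Take $|s|=1/L$. Cut the unit disc centred at $z$ along the diameter perpendicular to $s$. Bound $\log|\varphi_+(z+s)|$ by harmonic measure in one half-disc, and $\log|\chi_+(z-s)|$ in the other.

By reflection, the two measures agree on the diameter. There they are even, with density at most $|s|/[\pi(|s|^2+r^2)]$ at distance $r$ from $z$. The two logarithms add to $\log|m|\le\log\mathsf M+\vartheta(d)$. The semicircles have measure $O(|s|)$ and contribute $O(1)$.

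The symmetric second difference of $\vartheta(d)$ at distance $r$ is at most
$$CLr^2+C\gamma r\,\mathbf 1_{r>|y|}.$$
Also $\vartheta(d)\le\vartheta(d_*)+C$ at the centre. Therefore
$$\log|\varphi_+(z+s)\chi_+(z-s)|\le\log|m_*|+C+\frac{C\gamma}L\log\frac4{\max(|y|,1/L)}.$$

The last term is bounded. If $d_*\ge-L^{-1/4}$, this follows from $\gamma\le CL^{3/4}$. Otherwise $\gamma$ is comparable to $L|d_*|$, and (B2) gives $|y_*|\ge cd_*^2\gg1/\gamma$. The term is then at most $C|d_*|\log(C/d_*^2)\le C$.

The maximum principle extends the bound to $|s|\le1/L$. Cauchy's inequalities now give (B3). Together with (B1), they also give, on a slightly smaller neighbourhood,
$$|w_z|\le C\varepsilon\gamma|m_*|,\qquad|m_z|+|m_t|\le C\gamma|m_*|.\tag{B4}$$

**Step 4: locating the maximum.** Suppose $y_*\ne0$. Apply $\partial_t+\partial_y$ to $\log|m|-\vartheta(d)$ at the maximiser. The derivative of $\vartheta(d)$ has modulus $\gamma$. By (B1) and (B4), that of $\log|m|$ has modulus at most $C\varepsilon\gamma$. This is impossible for small $\varepsilon$.

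So $y_*=0$. Now (B2) forces $d_*\ge L^{-1/2}$, and hence $\gamma=12/d_*$. At nearby real points, (B3) gives
$$-H_x=2\operatorname{Re}m+2\operatorname{Re}(e^{2ix/\hbar}\varphi_+\overline{\chi_+})+o(1),\qquad H_t=-2\operatorname{Im}m+O(\varepsilon|m_*|).$$
Average against a smooth bump of mass one and radius $c'/\gamma$. For small $c'$, (B4) makes the average of $m$ close to $m_*$. One integration by parts bounds the oscillating term by $C\varepsilon|m_*|$. For small $\varepsilon$ we obtain
$$|m_*|\le C\gamma^3\|H\|_{L^1}.$$
Thus $\mathsf M=d_*^{12}|m_*|\le C\|H\|_{L^1}$, which proves the lemma. ∎

*Proof of Proposition 4.* Fix $(x_0,t_0)\in\Omega$, where the limit shape takes the values $\rho_0,u_0$. Let $\Xi_0$ be the affine approximation to $\Xi$ there. Multiply $\varphi$ by $e^{\kappa_N-N\Xi_0}$ and $\chi$ by the inverse factor. Change variables to
$$x=x_0+u_0(t-t_0)+rX,\qquad t=t_0+\frac{rT}{\pi\rho_0},\qquad\hbar=\frac1{N\pi\rho_0r}.$$
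The two heat equations become those of Lemma 9.

By Lemma 8, both functions are bounded by $e^{CNr^2+o(N)}$. This is at most $e^{\varepsilon/\hbar}$ if $r$ is small and fixed. The bound on their product follows from (A1).

Finally, take $H=r^{-1}\partial_{b_j}\langle h\rangle$. By (K4) and (K3), $\partial_{b_j}\langle h\rangle$ is nonnegative and has integral $t$ over each time slice. So $\|H\|_{L^1}$ is bounded. Lemma 9 bounds $\partial_{b_j}\mathsf n=\varphi\chi$ near $(x_0,t_0)$, and a finite covering completes the proof. ∎
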